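# How Slowly Can the Step Size of Random Reshuffling Decay? Convergence to a Single Point down to the Exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Random reshuffling (RR) is the usual implementation of SGD: every epoch visits the data in a fresh random order. With step sizes of order $k^{-\gamma}$, its gradients are known to vanish for $\gamma>1/3$. On nonconvex analytic losses, its iterates are known to converge only for $\gamma>1/2$ (Li, Milzarek and Qiu, 2023). This paper closes the gap. We prove that (i) on every $C^3$ subanalytic finite sum, bounded RR iterates converge almost surely to a single critical point when $1/3<\gamma<1$; (ii) this fails for every $\gamma\le 1/3$, already for polynomials in two variables; and (iii) both a fixed order and sampling with replacement can fail for every $\gamma\le1/2$. The main tool is a convergence theorem for roughly perturbed gradient flows of time-dependent tame potentials. It needs no convexity and no regularity of the critical set.

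## 1 Introduction

Training a model on a finite dataset means minimizing $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where $n\ge2$. Fix a batch size $b$ dividing $n$. In epoch $k$, RR draws an independent uniform permutation of the data and cuts it into consecutive batches. Starting from $x_k$, it applies

$$x\leftarrow x-\frac{\eta_k}{n}\sum_{i\in\text{batch}}\nabla f_i(x) \tag{1}$$

once per batch, and calls the result $x_{k+1}$.

The minimizers of an overparameterized model typically form a continuum. The gradient can therefore tend to zero while the parameters keep moving. This motion has a known source: second-order effects of the sampling noise push the iterate along the minimizers by about $\eta^2$ per step (Blanc et al., 2020; Li, Wang and Arora, 2022). Existing convergence proofs for the iterates require $\sum\eta_k^2<\infty$, which makes the total push finite. They exclude even the standard schedule $\eta_k\propto k^{-1/2}$.

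We ask: *Do the iterates of RR converge when the step sizes are not square-summable? How slowly may the step sizes decay?*

**Our Contributions.**

1. Theorem 3.1 proves almost sure convergence of bounded RR iterates for $\eta_k\propto k^{-\gamma}$ with $1/3<\gamma<1$. It covers all real-analytic losses, including networks with tanh, softplus or GELU activations and squared or cross-entropy loss.
2. Theorem 4.1 shows that $1/3$ is the exact threshold, with failure at the endpoint. It also shows that fresh permutations are essential for passing $1/2$.
3. Corollary 3.3 gives an additional optimality condition that the limit satisfies when $\gamma\le1/2$.
4. As a by-product, Theorem 3.2 shows that bounded solutions of $\dot x=-\nabla f-t^{-\beta}\nabla R$ converge for all analytic $f,R$ and every $\beta>0$.

## 2 When Do the Iterates Converge?

### 2.1 What Is Known

**Sampling with replacement.** Under the Łojasiewicz inequality, Tadić (2015) obtained convergence of bounded SGD iterates for $\gamma>3/4$. Dereich and Kassing (2021) reached $\gamma>2/3$. Qiu, Ma and Milzarek (2024) obtained the same range with momentum and only finite noise variance.

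**Sampling without replacement.** The closest work is by Li, Milzarek and Qiu (2023). They prove $\nabla f(x_k)\to0$ when $\sum\eta_k=\infty$ and $\sum\eta_k^3<\infty$. Under the Kurdyka–Łojasiewicz inequality, they prove convergence of the iterates for $\gamma\in(1/2,1]$. This leaves the behavior of the iterates undetermined for $\gamma\le1/2$.

### 2.2 Key Factors: The Order of the Data and the Direction of the Drift

The analysis of Li, Milzarek and Qiu holds for arbitrary permutations. For a fixed permutation, the drift of order $\eta_k^2$ can circulate around a closed curve of minimizers.

After averaging over a uniform permutation, this drift is a gradient, as observed by Smith et al. (2021). Circulation then first appears at order $\eta_k^3$. This suggests the threshold $1/3$. To prove it, we must show that the non-summable gradient drift eventually comes to rest, however singular the landscape is.

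## 3 Theoretical Analysis of Random Reshuffling: A Time-Dependent Gradient Flow

**Notations.** The norm $|\cdot|$ is Euclidean, and $\nabla$ acts on the space variable only. *Definable* refers to the structure generated by globally subanalytic sets and the real power functions. This structure is o-minimal and polynomially bounded (Miller, 1994). A continuous subanalytic function, in particular an analytic one, is definable on every closed ball.

### 3.1 Difficulty of Adapting the Łojasiewicz Argument

The classical argument bounds the length of a trajectory by a power of $f(x)-f^*$, where $f^*$ is the limiting loss. Here the relevant potential is $f+\varepsilon(t)R$, where $t$ is the accumulated step size and $\varepsilon(t)\propto t^{-\gamma/(1-\gamma)}$.

For $\gamma\le1/2$, the weight $\varepsilon$ is not integrable, so $\varepsilon\nabla R$ cannot be treated as an error. The critical points and critical values of the potential also move with time. Finally, the random part of the update is small enough only after cancellation over many epochs.

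### 3.2 Convergence without Square-Summable Step Sizes

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $C^3$ and subanalytic.

**Assumption 3.2.** $\eta_k=c_0(k+k_0)^{-\gamma}$, with $c_0>0$, $k_0\ge1$ and $0<\gamma<1$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold with $\gamma>1/3$. Almost surely on the event $\{\sup_k|x_k|<\infty\}$, the RR iterates converge to a point $x_\infty$ with $\nabla f(x_\infty)=0$.*

We deduce this from a deterministic theorem.

**Theorem 3.2.** *Let $D\subset\mathbb R^d$ be a closed ball, and let $F:D\times[1,\infty)\to\mathbb R$ be bounded, definable and $C^1$. Let $X(t)$ be a locally Lipschitz path in $D$, defined for all large $t$, and put $e(t)=\dot X(t)+\nabla F(X(t),t)$. Suppose that for some $C,\delta>0$,*

$$\Big|\int_t^{t'}e\Big|\le C\,t^{-\delta}\Big(\frac{t'-t}{t}\Big)^{1/2+\delta}\qquad\text{for all large } t \text{ and } t\le t'\le3t. \tag{2}$$

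*Then $X(t)$ converges as $t\to\infty$.*

**Technical Contribution.** We test the dynamics against Lipschitz vector fields adapted to the potential. We first construct these fields on finite sets of points, by differentiating along definable curves. A finiteness principle then extends them to the whole region. A blow-up argument gives a speed limit for perturbed trajectories that is uniform over definable families. From it we find a moving level $c(t)$ that replaces $f^*$, and we prove a Łojasiewicz inequality relative to that level.

### 3.3 Interpretation of the Limit

Let $S=\frac1n\sum_i|\nabla f_i|^2$. At critical points of $f$, this is the variance of the sample gradients.

**Corollary 3.3.** *In Theorem 3.1, suppose also that $\gamma\le1/2$ and $b<n$. Almost surely on the same event, $\langle\nabla\psi,\nabla S\rangle(x_\infty)=0$ for every $C^2$ function $\psi$ that satisfies $\langle\nabla\psi,\nabla f\rangle=0$ near $x_\infty$.*

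Suppose, for example, that $f$ is analytic and $x_\infty$ lies on a manifold of minimizers whose Hessian is nondegenerate in the normal directions. The coordinates of the gradient flow's limit map are then such functions $\psi$, and their gradients span the tangent space (Li, Wang and Arora, 2022). Hence $x_\infty$ is a stationary point of the gradient variance on that manifold.

## 4 The Effect of Slower Decay and Other Sampling Orders

**Theorem 4.1.** *Let $d=2$, $b=1$ and $f(x)=(|x|^2-1)^2/8$. Let Assumption 3.2 hold with $k_0$ sufficiently large, and let $|x_0|=1$.*

*(a) There are seven polynomials with average $f$ such that, if $\gamma\le1/3$, the RR iterates are bounded and almost surely accumulate at every point of the unit circle.*

*(b) There are three polynomials with average $f$ for which the iterates are bounded under every sampling rule. If $\gamma\le1/2$, they fail to converge under every fixed order, and they almost surely fail to converge under sampling with replacement.*

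For $1/3<\gamma\le1/2$, part (b) and Theorem 3.1 give a single problem on which RR converges, while shuffling once and sampling with replacement do not.

## 5 Conclusions

The critical step size exponent for convergence of the RR iterates on smooth subanalytic losses is $1/3$, compared with $1/2$ for a fixed order. Our result assumes bounded iterates and $C^3$ components, so it does not cover ReLU networks. The dataset is fixed, and the proof gives no explicit constants. Quantitative versions remain open.

## A Additional Related Works

**Implicit regularization of reshuffling.** The modified loss in Appendix D is due to Smith et al. (2021), who derive it for the mean of one epoch. Beneventano (2023) studies the resulting drift further. We control the entire infinite trajectory.

**Time-dependent gradient systems.** Huang and Takáč (2001) and Chill and Jendoubi (2003) treat analytic potentials with forcing that decays like $t^{-1-\delta}$. Attouch and Czarnecki (2010) treat slowly vanishing regularization under convexity. Theorem 3.2 permits slow decay without convexity.

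**Tame geometry.** Lipschitz fields tangent to strata are central to Mostowski's theory of Lipschitz stratifications (Parusiński, 1994; Nguyen and Valette, 2016). Lai and Song (2025) use this theory to prove convergence of subgradient sequences with steps of order $1/k$; see also Chzhen and Schechtman (2026). Proving descent one stratum at a time is a technique from Davis et al. (2020). Lemma C.3 is the usual sewing argument (Young, 1936; Gubinelli, 2004). Our final summation is the standard Łojasiewicz one (Absil et al., 2005).

## B Proof Outline of Main Theorems

In logarithmic time, $X$ follows the gradient flow of $U=tF$ with an exponentially small perturbation.

Appendices C.2 and C.3 show that a path of this kind can hardly climb in potential. They also bound its squared displacement by the oscillation of the potential. Both statements need a vector field that compensates for the time dependence.

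Appendix C.4 constructs that field, along with two fields that force descent. In Appendix C.5, the first descent field shows that $U(X(t),t)-c(t)\to0$ for some definable $c$. The second makes the displacements summable.

Appendix D verifies (2) for RR. Appendix E gives the counterexamples.

## C Proof of Theorem 3.2

### C.1 Preliminaries

A *tuple* consists of $N=2^{d+1}$ points, with repetitions allowed. Constants $C$ may change from line to line. We use four published facts.

**(F1)** (van den Dries and Miller, 1996.) Sets described by first-order formulas in definable data are definable. Choices from nonempty definable sets can be made definably in the parameters. The members of a definable family have a bounded number of connected components. Definable sets have finite $C^1$ cell decompositions compatible with given definable subsets. A cell in $\mathbb R^{d+1}$ is a $C^1$ manifold, and it is either a $C^1$ graph or an open band over a cell in $\mathbb R^d$. Definable functions of one variable are piecewise $C^2$ and monotone, uniformly in parameters.

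**(F2)** (Miller, 1994.) If a definable function $h(t)$ is not eventually zero, then $h(t)\sim ct^r$ and $th'(t)/h(t)\to r$ as $t\to\infty$, for some $c\ne0$ and $r\in\mathbb R$. Only finitely many exponents $r$ occur in a definable family. In particular, $th'(t)\to0$ if $h$ is bounded, and $h$ decays polynomially if it tends to zero. The analogous statements hold as $t\downarrow0$.

**(F3)** (Marker and Steinhorn, 1994.) Every type over $\mathbb R$ is definable. Concretely, fix a nonprincipal ultrafilter on $\mathbb N$, and say *for most $\nu$* when the set of such $\nu$ belongs to it. For every definable set $A$ and every sequence $p_\nu$, the set $\{z:(p_\nu,z)\in A\text{ for most }\nu\}$ is definable.

**(F4)** (Fefferman and Shvartsman, 2018.) There is a constant $\Gamma=\Gamma(d)$ with the following property. Assign a compact convex subset of $\mathbb R^m$, where $m\le d+1$, to each point of a metric space. If every tuple admits a 1-Lipschitz selection from these sets, then the whole space admits a $\Gamma$-Lipschitz selection.

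**Lemma C.1.** *Let $h_p$ be a definable family of vector-valued functions on subsets of $[0,1]$. The measure of $\{z:|h_p'(z)|>\Lambda|h_p(z)|\}$ tends to zero as $\Lambda\to\infty$, uniformly in $p$.*

*Proof.* It suffices to treat each coordinate separately. After removing finitely many points, $h_p$ is nonzero and $C^1$ on the set in question. The resulting sets form a definable family, so they have boundedly many components.

If the claim fails, there is $\ell>0$ such that, for every $\Lambda$, one of these sets contains an interval $[z,z+\ell]$. Then $|h_p(z+\ell)/h_p(z)|$ or its reciprocal is at least $\exp(\Lambda\ell)$. Choosing $p$ and $z$ definably in $\Lambda$ contradicts (F2). ∎

### C.2 Tangent Fields for Limits of Definable Functions

Let $\Psi_p$ be a definable family of $C^1$ functions on $D_p\times[0,1]$, where the $D_p$ are balls. Fix a sequence $p_\nu$.

For $q,(u,a)\in\mathbb R^d\times\mathbb R$ and $\kappa,\rho>0$, let $\mathsf P(p,q,(u,a),\kappa,\rho)$ be the following statement. Every tuple $\zeta_i=(y_i,s_i)$ with $|(y_i,\Psi_p(\zeta_i))-q|\le\rho$ admits vectors $b_i=(v_i,\theta_i)$ such that

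$$|\theta_i|\le\frac1\rho,\qquad \big|(v_i,D\Psi_p(\zeta_i)b_i)-(u,a)\big|\le\kappa,\qquad |b_i-b_j|\le\frac{|\zeta_i-\zeta_j|}{\rho}. \tag{3}$$

Here $D\Psi_p$ is the derivative in both variables. The statement is preserved when $\rho$ decreases.

Let $\mathcal A(q)$ be the set of $(u,a)$ such that, for every $\kappa$, there is a $\rho$ for which $\mathsf P(p_\nu,q,(u,a),\kappa,\rho)$ holds for most $\nu$. Adding and scaling selections shows that $\mathcal A(q)$ is a linear space. By (F3), it depends definably on $q$.

**Lemma C.2.** *There is a finite partition of $\mathbb R^{d+1}$ into $C^1$ cells $\mathcal S$ such that $T_q\mathcal S\subset\mathcal A(q)$ for all $q\in\mathcal S$.*

*Proof.* We first show that no definable $C^1$ curve $q:[0,1]\to\mathbb R^{d+1}$ satisfies $q'(z)\notin\mathcal A(q(z))$ for all $z$.

Fix $\kappa$, and let $Z(p,\rho)$ be the set of $z$ at which $\mathsf P(p,q(z),q'(z),\kappa,\rho)$ fails. Choose failing tuples $\zeta_i(z)$ definably in $(p,\rho,z)$. Apply Lemma C.1 with $\Lambda=\rho^{-1/2}$ to the functions

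$$s_i,\qquad \zeta_i-\zeta_j,\qquad (y_i,\Psi_p(\zeta_i))-q.$$

If $\rho\le\min(1,\kappa^2)$, then $b_i=\zeta_i'(z)$ satisfies (3) wherever all these functions obey $|h'|\le\Lambda|h|$. That is impossible for a failing tuple. Hence the measure of $Z(p,\rho)$ tends to zero with $\rho$, uniformly in $p$. This set also has at most $m$ components, with $m$ independent of $p$ and $\rho$.

Suppose that $q'(z)\notin\mathcal A(q(z))$ for all $z$. Then a single $\kappa$ witnesses this for infinitely many $z$. Fix $m+1$ of these points. For every $\rho$, all of them lie in $Z(p_\nu,\rho)$ for some $\nu$, so two lie in the same component. This contradicts the measure bound when $\rho$ is small.

Now let $\mathcal S$ be a cell of dimension $k\ge1$. The definable set $\{q\in\mathcal S:T_q\mathcal S\not\subset\mathcal A(q)\}$ has dimension less than $k$. Otherwise, in a definable chart, some coordinate direction would lie outside $\mathcal A$ on an open set, giving a curve of the excluded kind. Decompose $\mathcal S$ compatibly with this set. The cells of dimension $k$ have the required property, and induction on dimension handles the others. ∎

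### C.3 A Speed Limit for Perturbed Gradient Paths

Fix $\alpha\in(0,1)$, $L\ge1$, and a definable family $\Phi_p$ of $C^1$ functions on $D\times[0,1]$. For a Lipschitz path $X:I\to D$ on a closed interval $I\subset[0,1]$, write

$$g_s=\nabla\Phi_p(X_s,s),\qquad \varphi_s=\Phi_p(X_s,s).$$

Call $v:I\to\mathbb R^d$ *$(\Lambda,\lambda)$-controlled* if $|v_{s'}-v_s|\le\Lambda(|X_{s'}-X_s|+\lambda|s'-s|)$ for all $s,s'$.

**Definition C.1.** For $h>0$, the path $X$ is an *$h$-path* if both of the following hold.

- (a) $|X_{s'}-X_s+\int_s^{s'}g|^2\le h(s'-s)^{1+\alpha}$ for all $s<s'$.
- (b) Some $(L,\sqrt h)$-controlled $w$ satisfies $|w_s|\le\sqrt h$ and $|\partial_s\Phi_p(X_s,s)+\langle w_s,g_s\rangle|\le h$.

For $J=[s,s']\subset I$, let $\operatorname{diam}J$ be the diameter of $X(J)$ and let $\operatorname{osc}J$ be the oscillation of $\varphi$ on $J$. Let $\operatorname{climb}J$ be the maximum of $\varphi_{r'}-\varphi_r$ over $r\le r'$ in $J$. Then

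$$\operatorname{osc}J\le\varphi_s-\varphi_{s'}+2\operatorname{climb}J. \tag{4}$$

**Lemma C.3.** *Suppose that (a) holds, and that $H\ge h$ and $K\ge1$ satisfy, for all $J\subset I$,*

$$\operatorname{climb}J\le H|J|^\alpha,\qquad(\operatorname{diam}J)^2\le KB(J),\quad\text{where } B(J)=|J|(\operatorname{osc}J+H|J|^\alpha). \tag{5}$$

*If $v$ is $(\Lambda,\lambda)$-controlled on $J=[s,s']$, then*

$$\Big|\langle v_s,X_{s'}-X_s\rangle+\int_J\langle v,g\rangle\Big|\le|v_s|\sqrt{h|J|^{1+\alpha}}+C_\alpha\Lambda\big(KB(J)+\lambda^2|J|^2\big).$$

*Proof.* By (a), it suffices to bound $Q(J)=\int_J\langle v_r-v_s,g_r\rangle\,dr$. Split $J$ into halves $J_1,J_2$ at its midpoint $m$. By (a) and (5), $|\int_{J_2}g|\le2\sqrt{KB(J)}$. Therefore

$$|Q(J)-Q(J_1)-Q(J_2)|=\Big|\Big\langle v_m-v_s,\int_{J_2}g\Big\rangle\Big|\le\Lambda\big(3KB(J)+\lambda^2|J|^2\big).$$

Summing (4) over the $2^j$ dyadic subintervals $J'$ of level $j$ gives $\sum B(J')\le3\cdot2^{-j\alpha}B(J)$. Also $\sum|Q(J')|\to0$ as $j\to\infty$, because $v$ is Lipschitz in time and $g$ is bounded. Summing the displayed estimate over all dyadic subintervals proves the lemma. ∎

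**Lemma C.4.** *Let $\chi:[0,1]\to\mathbb R$ satisfy $\chi(s')-\chi(s)\le(s'-s)^{\alpha'}$ for all $s<s'$, with $\alpha'>0$. Partition $[0,1]$ into finitely many classes. Suppose that, for all but countably many $s$, we have $\chi(s')-\chi(s)\le o(s'-s)$ as $s'\downarrow s$ within the class of $s$. Then $\chi$ is nonincreasing.*

*Proof.* Otherwise, there are $\epsilon>0$ and $s_0<s_1$ such that $\tilde\chi(s)=\chi(s)-\epsilon s$ satisfies $\tilde\chi(s_0)<\tilde\chi(s_1)$. For $y$ strictly between these values, put $s(y)=\sup\{s\in[s_0,s_1]:\tilde\chi(s)\le y\}$.

The one-sided continuity assumption gives $\tilde\chi(s(y))=y$, and $\tilde\chi>y$ on $(s(y),s_1]$. In particular, there are uncountably many points $s(y)$. Only countably many points are isolated from the right within their class. Hence some $s(y)$ contradicts the hypothesis. ∎

**Proposition C.5.** *There is a constant $C$, depending only on the family, $\alpha$ and $L$, with the following property. For every $h$-path and every $J\subset I$, with $\sigma^2=\operatorname{osc}J+h|J|^\alpha$,*

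$$\operatorname{climb}J\le Ch|J|^\alpha,\qquad\operatorname{diam}J\le C\sigma\sqrt{|J|}. \tag{6}$$

*If moreover $v$ is $(\Lambda,\lambda)$-controlled and $\langle v,g\rangle\ge z$ on $J$, then*

$$z\le C\sigma|J|^{-1/2}\sup|v|+C\Lambda(\sigma^2+\lambda^2). \tag{7}$$

*Proof.* Take the least $H\ge h$, and then the least $K\ge1$, for which (5) holds. Both are finite because the path is Lipschitz. It suffices to bound $K$ and $H/h$ uniformly, since (7) then follows from Lemma C.3.

If they are not bounded, there is a sequence of paths, indexed by $\nu$, of one of two kinds.

- (i) $K\to\infty$. Choose $J$ with $(\operatorname{diam}J)^2\ge KB(J)/2$.
- (ii) $K$ is bounded and $H/h\to\infty$. Choose $J=[s,s']$ with $\varphi_{s'}-\varphi_s\ge H|J|^\alpha/2$. By (4), $\operatorname{osc}J\le2H|J|^\alpha$.

*Step 1: rescaling.* Put $E=K(\operatorname{osc}J+H|J|^\alpha)$. Translate so that time, position and potential vanish at the start of $J$. Then divide them by $|J|$, $\sqrt{E|J|}$ and $E$, respectively. The resulting potentials $\Psi_{p_\nu}$ belong to one definable family, so Lemma C.2 applies.

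Multiply $w$ by $\sqrt{|J|/E}$. Since $|J|\le1$, the rescaled path $X^\nu$ is an $h_\nu$-path on $[0,1]$, with the same $L$ and

$$h_\nu=h|J|^\alpha/E\le h/(KH)\to0.$$

It satisfies (5) with $K_\nu=K$ and $H_\nu=H|J|^\alpha/E$. These constants obey $K_\nu(\operatorname{osc}[0,1]+H_\nu)=1$.

Let $X$, $\varphi$ and $\psi$ now denote the pointwise ultrafilter limits of $X^\nu$, $\varphi^\nu$ and $K_\nu\varphi^\nu$. We have $|X^\nu_{s'}-X^\nu_s|\le|s'-s|^{1/2}$, so the first limit is uniform. Both $\varphi$ and $\psi$ increase by at most $(s'-s)^\alpha$ between $s$ and $s'>s$. Thus $\psi$ has right limits everywhere, and it is right-continuous outside a countable set.

Fix a point $s<1$ of right-continuity. Write $\Delta$ for increments from $s$ to $s'>s$. By (4),

$$\omega(s'):=\lim_\nu K_\nu\big(\operatorname{osc}[s,s']+H_\nu(\Delta s)^\alpha\big)\le-\Delta\psi+3(\Delta s)^\alpha\to0\quad\text{as }s'\downarrow s.$$

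*Step 2: testing the limit.* Put $q_s=(X_s,\varphi_s)$. Take $(u,a)\in\mathcal A(q_s)$, a tolerance $\kappa>0$, and a corresponding $\rho$. By (F4), for most $\nu$ there is a $(\Gamma/\rho)$-Lipschitz field $(v,\theta)$ that satisfies the first two bounds of (3) on

$$\{(y,r):|(y,\Psi_{p_\nu}(y,r))-q_s|\le\rho\}.$$

For $s'$ close to $s$, the rescaled path stays in this set during $[s,s']$, for most $\nu$.

Along the path, set $\tilde v=v-\theta w$. By (b), as $\nu\to\infty$,

$$|\tilde v-u|\le\kappa+o(1),\qquad|\langle\tilde v,g\rangle-a|\le\kappa+o(1).$$

Also $\tilde v$ is $(\Lambda,1)$-controlled, with $\Lambda$ depending only on $\rho$, $L$ and $d$. Lemma C.3 gives, in the limit,

$$|\langle u,\Delta X\rangle+a\Delta s|\le\kappa(|\Delta X|+\Delta s)+C_\alpha\Lambda\,\Delta s\,(\omega(s')+\Delta s).$$

Since $\kappa$ is arbitrary,

$$\langle u,\Delta X\rangle+a\Delta s=o(|\Delta X|+\Delta s)\quad\text{as }s'\downarrow s. \tag{8}$$

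*Step 3: motion within a cell.* Let $\mathcal S$ be the cell of Lemma C.2 containing $q_s$, and let $\mathcal S'$ be its projection to $\mathbb R^d$. Suppose that $s'\downarrow s$ along times with $q_{s'}\in\mathcal S$.

The component of $\Delta X$ normal to $\mathcal S'$ is $o(|\Delta X|)$. Every tangent vector of $\mathcal S'$ lifts to a tangent vector of $\mathcal S$. Hence (8) gives $\Delta X=O(\Delta s)$.

If $\mathcal S$ were a band, we could take $(u,a)=(0,1)$ and obtain $\Delta s=o(\Delta s)$, which is impossible. So $\mathcal S$ is the graph of a function on $\mathcal S'$. Let $\bar g$ be its Riemannian gradient at $X_s$. Taking $a=\langle\bar g,u\rangle$ in (8) yields

$$\Delta X=-\bar g\,\Delta s+o(\Delta s),\qquad\Delta\varphi=-|\bar g|^2\Delta s+o(\Delta s). \tag{9}$$

*Step 4: contradiction.* Classify times by the cell containing $q_s$.

In case (i), $\varphi\equiv0$, so $\bar g=0$ in (9). Lemma C.4, applied to each coordinate of $\pm X$, shows that $X$ is constant. But its range has diameter at least $1/\sqrt2$.

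In case (ii), Lemma C.4 and (9) show that $\varphi$ is nonincreasing. But $\varphi_1-\varphi_0\ge1/(6\sup_\nu K_\nu)>0$. ∎

### C.4 Construction of Three Vector Fields

Fix $B_0>\sup|F|$ and put $U(x,t)=tF(x,t)$. A *reference curve* is a definable function $c(t)=O(t)$, defined for large $t$. Given one, set

$$V(x,t)=U(x,t)-c(t),\qquad\Phi_T(x,s)=V(x,T\exp s),\quad s\in[0,1].$$

For large $T$, the $\Phi_T$ form a definable family of $C^1$ functions.

We will need to compare points at different times. Given a definable tuple $(x_i(T),s_i(T))\in D\times[0,1]$, the functions $t_i(T)=T\exp s_i(T)$ are eventually increasing. Define the *synchronized curves* $y_i=x_i\circ t_i^{-1}$.

By (F2), a bounded definable function changes by $o(|s_i-s_j|)$ between $t_i$ and $t_j$, as $T\to\infty$. So if bounded definable functions $v_i$ satisfy $|v_i(t)-v_j(t)|\le L|y_i(t)-y_j(t)|$, then

$$|v_i(t_i)-v_j(t_j)|\le L|x_i-x_j|+o(|s_i-s_j|). \tag{10}$$

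Below, $\Delta$ denotes the difference between any two points of a field's domain.

**Lemma C.6 (Compensating for time dependence).** *For every reference curve and every $M\ge1$, there are $L\ge1$ and $\mu>0$ with the following property. For large $T$, some field $w$ on $D\times[0,1]$ satisfies*

$$|w|\le T^{-\mu},\qquad|\Delta w|\le L(|\Delta x|+T^{-\mu}|\Delta s|),$$

$$|\partial_s\Phi_T+\langle w,\nabla\Phi_T\rangle|\le T^{-\mu}+2|\Phi_T|\mathbf 1_{\{|\Phi_T|>M\}}.$$

*Proof.* Given $T$, $L$ and a tuple, consider the numbers $\epsilon$ for which there are vectors $w_i$ such that

- $|w_i|\le\epsilon$;
- $|w_i-w_j|\le L|x_i-x_j|+\epsilon|s_i-s_j|$;
- the last inequality of the lemma holds with $\epsilon$ in place of $T^{-\mu}$.

Take the infimum of these $\epsilon$, truncated at 1. Let $m(T,L)$ be its supremum over tuples. Choose, definably in $(T,L)$, a tuple attaining at least half of $m(T,L)$.

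By (F2), the exponents of the coordinates of $y_i-y_j$ are bounded in absolute value, independently of $L$. Fix $L\ge1$ larger than that bound. The functions $v_i(t)=ty_i'(t)$ tend to zero and eventually satisfy the hypothesis of (10).

Put $w_i=v_i(t_i)$. Then

$$\partial_s\Phi_T+\langle w_i,\nabla\Phi_T\rangle=t\frac d{dt}V(y_i(t),t)\Big|_{t=t_i}.$$

If $V(y_i(t),t)$ is bounded, this tends to zero. Otherwise $|V|>M$ eventually, and the expression is asymptotic to $rV$ with $0<r\le1$, because $V=O(t)$.

Hence $m(T,L)\to0$. By (F2), $m(T,L)<T^{-\mu}$ for some $\mu>0$ and all large $T$. Apply (F4) with the metric $L|\Delta x|+T^{-\mu}|\Delta s|$, and enlarge $L$. ∎

**Lemma C.7 (Descent away from finitely many levels).** *There are $\rho,C>0$ and reference curves $-B_0t=c_1<\dots<c_m=B_0t$ with the following property. Let $c$ be one of these curves and let $T$ be large. Suppose that $|z|\ge1$, that $|c(T)+z|\le B_0T$, and that $|z|=\min_j|c(T)+z-c_j(T)|$. Then on*

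$$\{(x,s):s\le\rho,\ |\Phi_T(x,s)-z|\le\rho|z|\}$$

*there is a field $v$ with $\langle v,\nabla\Phi_T\rangle\ge|z|$, $|v|\le C$ and $|\Delta v|\le C(|\Delta x|+|\Delta s|)$.*

*Proof.* *Step 1: frozen time.* Call a level $y$ *$E$-regular at time $t$* if every tuple in $D$ with $|U(x_i,t)-y|\le E$ admits vectors $v_i$ such that

$$|v_i|\le1,\qquad|v_i-v_j|\le|x_i-x_j|,\qquad\langle v_i,\nabla U(x_i,t)\rangle\ge E.$$

This property is preserved when $E$ decreases.

We claim that there is $\rho_0\in(0,1)$ such that, at every time, every interval $[y,y+\ell]$ contains a $\rho_0\ell$-regular level. For parameters at which this fails, choose failing tuples $x_i(u)$ for the levels $y+u\ell$, $u\in[0,1]$, definably in all parameters including $\rho_0$. Apply Lemma C.1 with $\Lambda=\rho_0^{-1/2}$ to

$$x_i,\qquad x_i-x_j,\qquad (U(x_i,t)-y)/\ell-u.$$

The last function is bounded by $\rho_0$. If $\rho_0$ is small enough, some $u$ satisfies all the derivative bounds. At that $u$, the vectors $v_i=2\rho_0x_i'(u)$ meet the three requirements. This contradiction proves the claim.

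Let $E(y,t)$ be the supremum of those $E\in[0,B_0t]$ for which $y$ is $E$-regular. By (F1), we can choose the curves $c_j$ so that, for large $t$, $E(\cdot,t)$ is monotone between consecutive curves.

Suppose $y\in[-B_0t,B_0t]$ has distance $\ell>0$ from these curves. On one of $[y-\ell/2,y]$ and $[y,y+\ell/2]$, we have $E(\cdot,t)\le E(y,t)$. The claim gives $E(y,t)\ge\rho_0\ell/2$. With $\rho=\rho_0/9$, the level $y$ is therefore $3\rho\ell$-regular.

*Step 2: varying time.* By (F4), it suffices to show that every tuple in the stated region admits vectors with

$$|v_i|\le1,\qquad|v_i-v_j|\le|x_i-x_j|+|s_i-s_j|,\qquad\langle v_i,\nabla\Phi_T\rangle\ge\rho|z|.$$

If this fails for arbitrarily large $T$, it fails for all large $T$ by (F1). Choose $z(T)$ and a failing tuple definably.

The exponent of $z(T)$ lies in $[0,1]$. Since $s_i\le\rho$,

$$\exp(-\rho)-o(1)\le z(t_i^{-1}(t))/z(t)\le1+o(1).$$

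The synchronized curves thus satisfy $|V(y_i(t),t)-z(t)|\le3\rho|z(t)|$ for large $t$.

By Step 1, the level $c(t)+z(t)$ is $3\rho|z(t)|$-regular. Choose the corresponding vectors $v_i(t)$ definably. By (10), the vectors $v_i(t_i)$ meet all three requirements for large $T$, a contradiction. ∎

**Lemma C.8 (Descent near a level).** *Fix a reference curve, and take $\mu$ from Lemma C.6 with $M=1$. There is $\kappa\in(0,1/4]$ such that the following holds for all small $z>0$ and all $T\ge z^{-2/\mu}$. On $\{z/2\le\Phi_T\le2z\}$ there is a field $v$ with*

$$\langle v,\nabla\Phi_T\rangle\ge z,\qquad|v|\le z^\kappa,\qquad|\Delta v|\le\Gamma z^{-1/2}(|\Delta x|+T^{-\mu}|\Delta s|).$$

*Proof.* For a tuple in this set, take the infimum of $\max_i|v_i|$ over selections satisfying the first condition and the third without $\Gamma$. Truncate it at 1. Let $m(z)$ be its supremum over tuples and over $T\ge z^{-2/\mu}$, with $m(z)=0$ if there are no tuples. By (F2) and (F4), it suffices to prove $m(z)\to0$ as $z\downarrow0$.

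We may assume $m(z)>0$ for small $z$. Choose $T(z)$ and $(x_i(z),s_i(z))$ definably, attaining at least $m(z)/2$. Put $t_i=T\exp s_i$ and $\theta_i=zt_i'/t_i$. Let $w_i$ be the value at $(x_i,s_i)$ of the field from Lemma C.6, and define

$$v_i=4(zx_i'-\theta_iw_i).$$

By (F2),

$$zx_i'\to0,\quad\theta_i=O(1),\quad|z(x_i-x_j)'|=O(|x_i-x_j|),\quad|\theta_i-\theta_j|=O(|s_i-s_j|).$$

Thus $v_i\to0$, and the Lipschitz condition holds with a bounded constant, which is eventually below $z^{-1/2}$.

Finally, $V(x_i,t_i)/z$ has a limit in $[1/2,2]$. By (F2) and $T^{-\mu}\le z^2$,

$$\langle v_i,\nabla\Phi_T\rangle=4z\frac d{dz}V(x_i,t_i)+O(T^{-\mu})\ge(2-o(1))z.$$

Hence $m(z)\to0$. ∎

### C.5 Completing the Proof

We may assume $\delta<1/2$. Put $\alpha=2\delta$ and write $V(t)=V(X(t),t)$. By (2), the path $s\mapsto X(T\exp s)$ satisfies condition (a) for $\Phi_T$ with $h=CT^{-2\delta}$.

Combining this with Lemma C.6 gives two facts for large $T$.

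- **(P1)** On an interval where $E=\max|V|\ge1$, the path is a $3E$-path.
- **(P2)** On an interval where $|V|\le M$, it is a $T^{-\delta_1}$-path, with $\delta_1=\min(\delta,\mu/2)$.

**Step 1: some reference curve satisfies $\liminf|V(t)|<\infty$.**

Suppose not. By continuity, $U(X(t),t)$ eventually stays on one side of each curve $c_j$ of Lemma C.7. The same holds for each midpoint curve $(c_j+c_{j+1})/2$. So one curve $c=c_j$ is eventually the nearest. For this curve, $V(t)$ tends to $+\infty$ or $-\infty$, and $|V(t)|\le2B_0t$.

Fix $\ell\in(0,\rho]$. There are arbitrarily large $T$ with

$$V(T)-V(T\exp\ell)\le(\exp(2\ell)-1)|V(T)|.$$

Otherwise, along a geometric sequence of times, a positive $V$ would decrease and a negative $V$ would grow quadratically in absolute value.

For such $T$, put $J=[0,\ell]$ and $z=V(T)$. By (P1), (6) and (4), we have $\sigma^2\le C_1\ell^\alpha E$, with $C_1$ independent of $\ell$ and $T$. Since $E\le|z|+\operatorname{osc}J$, taking $\ell$ small gives

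$$\sigma^2\le2C_1\ell^\alpha|z|\le\rho|z|.$$

The path therefore stays in the region of Lemma C.7. Inequality (7) gives

$$|z|\le C\sigma\ell^{-1/2}+C(\sigma^2+1),$$

with $C$ independent of $\ell$ and $T$. Fix $\ell$ so small that $2CC_1\ell^\alpha\le1/2$. Then $|z|\le C_\ell(\sqrt{|z|}+1)$, which contradicts $|V(T)|\to\infty$.

**Step 2: we may assume $V(t)\to0$.**

Take the curve from Step 1, and take $M$ such that $|V|\le M-1$ at arbitrarily late times. Apply (P2) and (6) on the blocks $[\exp k,\exp(k+1)]$. On any interval after time $T$ on which $|V|\le M$, the function $V$ climbs by at most $CT^{-\delta_1}$.

At late times, $V$ can therefore cross neither $[M-1,M]$ nor $[-M,-M+1]$ upward. Hence $|V|\le M$ eventually, and the bound on climbs implies that $V$ converges. Add its limit to $c$. From now on, use this new curve with $M=1$ and the corresponding $\mu$ and $\delta_1$.

**Step 3: a Łojasiewicz inequality for blocks.**

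On block $k$, put $T=\exp k$, $V_k=V(T)$ and $h_k=T^{-\delta_1}$. Let $\operatorname{osc}_k$ be the oscillation of $V$ on the block, and put $\sigma_k^2=\operatorname{osc}_k+h_k$. With $\vartheta=1-\kappa\in[3/4,1)$, we claim that

$$(V_k)_+^{\vartheta}\le C\sigma_k\quad\text{for large }k. \tag{11}$$

Let $z=V_k>0$. If $z\le T^{-\mu/2}$ or $\operatorname{osc}_k\ge z/2$, then $\sigma_k^2\ge z/2$, which suffices. Otherwise Lemma C.8 applies throughout the block, and (7) gives

$$z\le Cz^\kappa\sigma_k+Cz^{-1/2}\sigma_k^2.$$

This also implies (11).

**Step 4: summation.**

By (4) and (6), $\sigma_k^2\le V_k-V_{k+1}+Ch_k$. The sequence $h_k$ decays geometrically. For a large constant $C_2$, the sequence $Y_k=V_k+C_2h_k$ therefore satisfies $Y_k-Y_{k+1}\ge\sigma_k^2$ and decreases to zero.

By (11) and $\vartheta\ge1/2$, we have $Y_k^\vartheta\le C\sigma_k$. Concavity gives

$$Y_k^{1-\vartheta}-Y_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{\sigma_k^2}{Y_k^\vartheta}\ge\frac{\sigma_k}{C}.$$

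Thus $\sum\sigma_k<\infty$. By (6), the path has diameter at most $C\sigma_k$ on block $k$. So $X(t)$ converges. ∎

## D Proofs of Theorem 3.1 and Corollary 3.3

By a countable union, it suffices to work on the event that all $x_k$ lie in a fixed closed ball $D$. For large $k$, the inner iterates then lie within distance 1 of $D$, so all Taylor remainders below are uniform.

**One epoch.** Let $a_{ij}$ indicate that sample $i$ lies in an earlier batch than sample $j$. Expanding (1) at $x_k$ gives

$$x_{k+1}-x_k=-\eta_k\nabla f+\frac{\eta_k^2}{n^2}\sum_{i\ne j}a_{ij}\nabla^2f_j\nabla f_i+O(\eta_k^3).$$

Given the past, every $a_{ij}$ with $i\ne j$ has mean $\bar a=\frac{n-b}{2(n-1)}$. Define

$$R=\frac{1-2\bar a}{4}|\nabla f|^2+\frac{\bar a}{2n}S.$$

Since $\sum_{i\ne j}\nabla^2f_j\nabla f_i=n^2\nabla^2f\nabla f-\frac n2\nabla S$, we obtain

$$x_{k+1}-x_k=-\eta_k\nabla f+\eta_k^2\Big(\tfrac12\nabla^2f\nabla f-\nabla R+\xi_k\Big)+O(\eta_k^3). \tag{12}$$

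Setting $\xi_k=0$ when $x_k\notin D$ makes $(\xi_k)$ a bounded martingale difference sequence.

**Interpolation.** Put $t_k=c_0(k+k_0)^{1-\gamma}/(1-\gamma)$ and $\beta=\gamma/(1-\gamma)$. The assumption $\gamma>1/3$ says that $\beta>1/2$. Let $\varepsilon(t)$ be the constant multiple of $t^{-\beta}$ with $\varepsilon(t_k)=\eta_k$. Then

$$F(x,t)=f(x)+\varepsilon(t)R(x)$$

is bounded, definable and $C^1$ on $D\times[1,\infty)$. Let $X$ be the piecewise linear path with $X(t_k)=x_k$.

Both $t_{k+1}-t_k$ and the values of $\varepsilon$ on $[t_k,t_{k+1}]$ equal $\eta_k(1+O(1/k))$. Consequently, with derivatives on the right evaluated at $x_k$,

$$\int_{t_k}^{t_{k+1}}\nabla F(X(t),t)\,dt=\eta_k\nabla f-\tfrac12\eta_k^2\nabla^2f\nabla f+\eta_k^2\nabla R+O(\eta_k^3+\eta_k/k).$$

Adding (12) gives

$$\int_{t_k}^{t_{k+1}}e=\eta_k^2\xi_k+O(\eta_k^3+\eta_k/k).$$

Within the epoch, we also have $|e|=O(\eta_k)$.

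**Verification of (2).** Fix a constant $C'$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma show that, almost surely, for all large $k$ and all $k<l\le C'k$,

$$\Big|\sum_{j=k}^{l-1}\eta_j^2\xi_j\Big|\le C\eta_k^2\sqrt{(l-k)\log k}.$$

Let $t\le t'\le3t$ and $u=(t'-t)/t$. In this range, $\eta_k\asymp t^{-\beta}$ and $k\asymp t^{1+\beta}$.

If $u\ge t^{-1-\beta}$, summing over the complete epochs and at most two partial epochs gives

$$\Big|\int_t^{t'}e\Big|\le Ct^{(1-3\beta)/2}\sqrt{u\log t}+C(t^{1-2\beta}+t^{-\beta})u,$$

where $\sqrt u\le t^{\delta(1+\beta)}u^{1/2+\delta}$.

If $u<t^{-1-\beta}$, then for $\delta<1/2$,

$$\Big|\int_t^{t'}e\Big|\le Ct^{1-\beta}u\le Ct^{(1-3\beta)/2+\delta(1+\beta)}u^{1/2+\delta}.$$

Since $\beta>1/2$, both estimates imply (2) for small $\delta$. Theorem 3.2 gives $x_k\to x_\infty$.

Finally, $(x_{k+1}-x_k)/\eta_k\to-\nabla f(x_\infty)$ and $\sum\eta_k=\infty$. Hence $\nabla f(x_\infty)=0$, which proves Theorem 3.1. ∎

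*Proof of Corollary 3.3.* Since $\sum\eta_k^4<\infty$, the series $\sum\eta_k^2\xi_k$ converges almost surely. For any $\psi$ as in the statement, (12) and $\nabla f(x_k)\to0$ give

$$\psi(x_{k+1})-\psi(x_k)=\eta_k^2\big(\langle\nabla\psi(x_\infty),\xi_k-\nabla R(x_\infty)\rangle+o(1)\big).$$

The sum of the left side converges, whereas $\sum\eta_k^2=\infty$. Thus $\langle\nabla\psi,\nabla R\rangle(x_\infty)=0$. At a critical point of $f$ we have $\nabla R=\frac{\bar a}{2n}\nabla S$, and $\bar a>0$ because $b<n$. ∎

## E Proof of Theorem 4.1

**Construction.** Use polar coordinates $(r,\theta)$. For (a), take $n=7$ and $G(\theta)=\cos\theta+\cos2\theta$. For (b), take $n=3$ and $G(\theta)=\cos\theta$. Put $G_j(\theta)=G(\theta-2\pi j/n)$, and let $H_j$ be the mean-zero antiderivative of $-G_j$.

The term of frequency $l$ in $H_j$ is a harmonic polynomial times $r^{-l}$. Replace $r^{-l}$ by its Taylor polynomial of degree four in $r^2-1$, and call the result $P_j$. Then $\sum_jP_j=0$ and $\nabla P_j=\nabla H_j+O(|r-1|^4)$. Set $f_j=f+P_j$.

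Write $\lambda=\lambda_k=\eta_k/n$ and $\phi(r)=r(r^2-1)/2$. Suppose $|r-1|\le3\lambda$. Up to an error $O(\lambda^5)$, a step on $f_j$ leads to the point with radial component $r-\lambda\phi(r)$ and tangential component $\lambda G_j/r$. Thus

$$r^+=r-\lambda\phi(r)+\tfrac12\lambda^2G_j^2+O(\lambda^3), \tag{13}$$

$$\theta^+=\theta+\frac{\lambda G_j}{r^2}+\lambda^2\phi(r)G_j-\frac{\lambda^3G_j^3}{3}+O(\lambda^4). \tag{14}$$

Since $|G_j|\le2$, equation (13) gives $|r^+-1|\le3\lambda-\lambda^2+O(\lambda^3)$. Moreover, $\lambda_k-\lambda_{k+1}=o(\lambda_k^2)$ as $k+k_0\to\infty$. For large $k_0$, induction shows that $|r-1|\le3\lambda$ at every step, under every sampling rule.

Lift $\theta$ to $\mathbb R$. Its increments tend to zero, so the iterates converge only if $\theta$ does. If $\theta\to\pm\infty$, they accumulate on the whole circle.

**One epoch.** Evaluate $r$, the $G_j$ and their derivatives at the start of the epoch. Put $\tilde\lambda=\lambda/r^2$, and write $i\prec j$ when $i$ is visited before $j$. In both examples,

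$$\sum_jG_j=\sum_jG_j'=\sum_jG_j''=\sum_jG_jG_j'=0.$$

Expanding (13) and (14) through a permutation, and using $\phi(r)=O(\lambda)$, gives

$$\begin{aligned}
\Delta\theta={}&\tilde\lambda^2\sum_{i\prec j}G_j'G_i+\lambda^2\phi(r)\sum_j\big(1+2\#\{i:i\prec j\}\big)G_j\\
&+\lambda^3\Big[\sum_{l\prec i\prec j}G_j'G_i'G_l+\frac12\sum_jG_j''\Big(\sum_{i\prec j}G_i\Big)^2-\sum_{i\prec j}G_i^2G_j-\frac13\sum_jG_j^3\Big]+O(\lambda^4).
\end{aligned} \tag{15}$$

**Part (a).** The first line of (15) has mean zero under a uniform permutation. For the second line we use two identities:

- If one of two vectors $u,v$ has zero sum, then $\sum_{i\ne j}u_iv_j=-\sum_iu_iv_i$.
- If $u,v,w$ all have zero sum, then the sum of $u_iv_jw_l$ over distinct indices is $2\sum_iu_iv_iw_i$.

A prescribed order has probability $1/2$ for a pair and $1/6$ for a triple. A prescribed member of a triple comes last with probability $1/3$. Therefore

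$$\mathbb E[\Delta\theta\mid x_k]=\lambda^3\sum_j\Big(\frac13G_j'^2G_j+\frac1{12}G_j''G_j^2+\frac16G_j^3\Big)+O(\lambda^4).$$

These products are trigonometric polynomials of degree at most six. Their sums over the seven shifts equal seven times their averages over the circle. The averages of $G'^2G$, $G''G^2$ and $G^3$ are $3/4$, $-3/2$ and $3/4$. Hence

$$\mathbb E[\Delta\theta\mid x_k]=\tfrac74\lambda_k^3+O(\lambda_k^4).$$

For $\gamma\le1/3$, the sums $A_k=\sum_{j\le k}\lambda_j^3$ diverge. The centered increments are $O(\lambda_k^2)$, and $\sum\lambda_k^4/A_k^2<\infty$. Martingale convergence and Kronecker's lemma give $\theta_k/A_k\to7/4$ almost surely. This proves (a).

**Part (b).** Since $\sum_{i\ne j}G_j'G_i=0$, each of the six orders satisfies

$$\sum_{i\prec j}G_j'G_i=\frac12\sum_{i\prec j}(G_j'G_i-G_i'G_j)=\frac12\sum_{i\prec j}\sin\frac{2\pi(j-i)}3=\pm\frac{\sqrt3}4.$$

The sign depends only on the order. For a fixed order, (15) gives $\Delta\theta=\pm\frac{\sqrt3}{4}\lambda_k^2+O(\lambda_k^3)$. So $\theta_k\to\pm\infty$ when $\gamma\le1/2$.

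Under sampling with replacement, (14) shows that each step has conditional mean $O(\lambda^3)$ and conditional variance $(\frac12+o(1))\lambda^2$. Divide the epochs into consecutive windows on which the sum of $\lambda^2$ over all steps lies in $[1,2]$. There are infinitely many windows because $\gamma\le1/2$.

The drift over a window tends to zero. The martingale part has conditional second moment bounded below and conditional fourth moment bounded above. By the Paley–Zygmund inequality, there is $\epsilon>0$ such that $\theta$ changes by at least $\epsilon$ over each late window, with conditional probability at least $\epsilon$. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. Hence $\theta_k$ does not converge. ∎
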